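# LandmarkProbe: Polynomial-Time Learning in POMDPs with Randomly Placed Landmarks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

James and Singh proposed using landmarks, states that announce their identity, to make learning scale in partially observable Markov decision processes (POMDPs). Their guarantee covers only policy evaluation, and control remains intractable when landmarks are badly placed. We show that placing them at random is enough. Take any finite-horizon POMDP with $n$ time-indexed states and arbitrary dynamics, and make each state a landmark independently with probability $p$. Our algorithm, LandmarkProbe, learns an $\epsilon$-optimal history-dependent policy in time $(n/\epsilon)^{O(\log(|A||O|)/p)}$. This is polynomial for fixed landmark density and fixed action and observation alphabets. For binary observations, the exponent is optimal up to a constant factor. For stationary POMDPs we obtain quasi-polynomial time when the agent cannot linger among a few states, and we prove hardness when it can.

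**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** reinforcement learning, POMDP, landmark, predictive state, computational complexity

## 1. INTRODUCTION

An agent that sees the state of its environment can learn to act near-optimally in polynomial time. An agent that does not faces two separate obstacles. Learning may require exponentially many episodes [11], and planning is PSPACE-hard even when the model is known [16].

Most positive results for arbitrary dynamics assume that observations are informative about *every* state. Revealing POMDPs can be learned from polynomially many episodes, using computationally intractable oracles [15]. Observable POMDPs can be learned without oracles in quasi-polynomial time [5], and quasi-polynomial planning was recently extended to decodable POMDPs [3]. Both of the latter conditions fail when many states emit the same observation.

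James and Singh [6] considered a different resource. Designers can install signs and beacons that identify some states exactly, while leaving the others ambiguous. Their SarsaLandmark algorithm bootstraps only at these landmarks. They analyzed its evaluation of fixed policies and gave experimental evidence that it scales. This leaves the underlying question open: can landmarks make *optimal control* of an unknown POMDP tractable?

In this paper we show that they can, and that the designer needs no knowledge of the dynamics to place them. The closest precedents concern deterministic automata. Random labels on a worst-case automaton make its states distinguishable by short strings [17], and such labels support efficient learning [1, 4]. A POMDP presents a continuum of beliefs to distinguish. It also presents a planning problem that stays hard after learning is complete.

Our contributions are *a)* an example in which optimal policies avoid randomly placed landmarks (Section 4), *b)* the LandmarkProbe algorithm (Section 5), *c)* a proof that it learns every finite-horizon POMDP with random landmarks in polynomial time, for fixed density and alphabets (Section 6), and *d)* an extension to stationary POMDPs, together with lower bounds (Section 7). Result *c)* assumes nothing about observability, mixing or reachability. All non-landmark states may look identical.

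## 2. POMDP BACKGROUND

A finite-horizon POMDP has disjoint layers of states $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, with $n$ states in total. It has an action set $A$, with $|A|\ge2$, and an observation set $O$. Action $a$ in $s\in S_h$ produces observation $o$ and state $s'\in S_{h+1}$ with probability $P(o,s'|s,a)$.

The payoff is $r_h(a,o)\ge0$, scaled so that $\sum_h\max_{a,o}r_h(a,o)\le1$. Unknown state-dependent payoffs are covered by including a random payoff bit in $o$.

**Landmark POMDPs:** Let $\Lambda$ be a set of states containing $s_H$. On entering $s'$, the agent receives the *signal* $(o,s')$ if $s'\in\Lambda$, and $(o,\bot)$ otherwise.

**Definition 1.** *Landmarks are $p$-random if every state other than $s_0,s_H$ belongs to $\Lambda$ independently with probability $p\in(0,1)$. The set is drawn after the POMDP is fixed and is the same in every episode.*

The learner knows the layers, $A$, $O$, $r$, $p$ and $\Lambda$. It learns about $P$ only by running episodes from $s_0$. Policies may be randomized and may use the whole history. A policy is *$\epsilon$-optimal* if its value is at least $V^*-\epsilon$, where $V^*$ is the optimal value with the landmarks present. For $\epsilon,\delta\in(0,1/2]$, put

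$$q=1-p,\qquad \kappa=\frac{\ln(|A||O|)}{\ln(1/q)}\le\frac{\ln(|A||O|)}p,\qquad N=\frac{n|A||O|}{\epsilon\delta}.$$

**Paths:** Fix a starting layer $h$ and a sequence $\tau\in(A\times O)^j$. A *path* $x_0,\dots,x_j$ has weight $\prod_iP(o_i,x_i|x_{i-1},a_i)$. It *meets* a set if one of $x_1,\dots,x_j$ lies in that set, and otherwise *avoids* it. Let $M^\circ_\tau(s,x)$ be the total weight of paths from $s$ to $x$, and let $\mathrm{mass}(\tau)$ be the sum of all entries of $M^\circ_\tau$.

A policy is *blind* if it ignores landmark signals. Write $\pi(\tau)$ for the product of its action probabilities along $\tau$. For every row vector $v$,

$$\sum_{|\tau|=j}\pi(\tau)\,\mathrm{mass}(\tau)=|S_h|,\qquad \sum_{|\tau|=j}\pi(\tau)\|vM^\circ_\tau\|_1\le\|v\|_1. \tag{1}$$

The inequality also holds for nonnegative matrices that are entrywise smaller than $M^\circ_\tau$.

## 3. PREDICTIVE STATE BACKGROUND

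Predictive state representations describe a belief by the outcomes it predicts for future tests [14]. James, Wolfe and Singh [7] combined them with landmarks. Our tests are short walks that stop at the first landmark.

A *$j$-leg* from layer $h$ is a record $w$ of actions and signals, stopped at the first landmark signal or after $j$ steps. It is *closed* if it ends at a landmark and *open* otherwise. There are at most $n(|A||O|)^j$ such legs, and none is open when $h+j\ge H$.

Let $r(w)$ be the payoff along $w$. Let $M_w(s,x)$ be the probability of receiving its signals and ending in $x$, given start $s$ and its actions. For a closed leg, $M_w$ has at most one nonzero column.

Every action in a leg precedes the first landmark signal, so every policy acts as a blind policy within a leg. The vectors $(\pi(w))_w$ form a polytope whose linear description has size polynomial in the number of legs [10]. They satisfy $\sum_w\pi(w)M_w\mathbf1=\mathbf1$.

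Let $\mathcal V_h\subset[0,1]^{S_h}$ be the set of value vectors of policies started at layer $h$, with $\mathcal V_H=\{0\}$. Such policies see only subsequent signals. Each $V\in\mathcal V_h$ can be written

$$V=\sum_w\pi(w)M_w\big(r(w)\mathbf1+V_w\big),\qquad V_w\in\mathcal V_{h+|w|}, \tag{2}$$

where the entries of $r(w)\mathbf1+V_w$ lie in $[0,1]$.

**Tests:** Fix a length $\ell$ and call the $\ell$-legs *tests*. Let $T_h$ have one column $M_u\mathbf1$ for each test $u$. Define

$$\mathcal A_h=\{\alpha:\text{ for some policy }\pi,\ |\alpha(u)|\le\pi(u)\text{ for all }u\},$$

$$\|v\|_T=\max_{\alpha\in\mathcal A_h}vT_h\alpha=\max_\pi\sum_u\pi(u)|vM_u\mathbf1|.$$

Note that $\|T_h\alpha\|_\infty\le1$ on $\mathcal A_h$. At layer $H$ we set $T_H\alpha=0$.

**Spanners:** Every nonempty compact set in $\mathbb R^d$ has a *barycentric spanner*: at most $d$ of its points, which express all its points as linear combinations with coefficients in $[-1,1]$. For a polytope given by a linear program, a spanner with coefficients in $[-2,2]$ can be computed in polynomial time [2].

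**LEMMA 1.** *Let $\mathcal P\subset\mathbb R^m$ be a nonempty polytope, given as a linear image of the feasible set of a linear program. Suppose its points have Euclidean norm at most $R$ and lie within distance $\xi$ of a subspace of dimension less than $k$. Given $k$ and $\beta\le1/2$, one can find $(m/\beta)^{O(k)}$ points of $\mathcal P$ that cover it to within $4m\xi+\beta R$ in the sup norm. The time is polynomial in this number and the input size. Neither $R$, $\xi$ nor the subspace need be known.*

**Proof:** Let the columns of $F$ be a computed spanner. Then $\|F\|\le\sqrt mR$, and the $k$th singular value satisfies $\sigma_k(F)\le\sqrt m\xi$. Put $\beta'=\beta/(6m)$. A truncated singular value decomposition gives a rational matrix $\tilde F$ of rank less than $k$ with $\|F-\tilde F\|\le\sigma_k(F)+\beta'\|F\|$.

Each point of $\mathcal P$ is $F\lambda$ with $\|\lambda\|_2\le2\sqrt m$. Cover the corresponding points $\tilde F\lambda$ to within $\beta'\|F\|$ by a grid in the column space of $\tilde F$. This grid has $(m/\beta)^{O(k)}$ points and covers $\mathcal P$ to within $2m\xi+\beta R/2$. By linear programming, replace each grid point with a nearest point of $\mathcal P$ in the sup norm. This at most doubles the error. ∎

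## 4. MOTIVATING COUNTEREXAMPLE

Having many landmarks does not suffice, since a hard POMDP can be padded with unreachable ones. With random placement, a *fixed* policy is likely to meet a landmark within $O(1/p)$ steps. One might hope to search only over policies that travel briefly from landmark to landmark. The optimal policy, however, depends on $\Lambda$.

Consider a POMDP with $K$ states in each interior layer. An action consists of a guess of the current state and a target in the next layer. A correct guess pays $1/H$. The agent reaches its target with probability $1-1/H$, and otherwise slips to a uniformly random other state. The observation reports whether the guess was correct and whether the agent slipped.

Suppose the next layer has $u\ge2$ non-landmarks. After a slip, the best guess is correct with probability $(K-u+1)/(K-1)$ if the target was a non-landmark. It is correct with probability only $(K-u)/(K-1)$ if the target was a landmark. The target has no other effect on the payoff.

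For fixed $p$ and a suitable $K=O(\log H)$, every interior layer has $u\ge2$ with high probability. Every optimal policy then aims only at non-landmarks. With probability at least $1/e$, it meets no landmark before the terminal state.

We therefore want an algorithm that can also bootstrap when no landmark has appeared.

## 5. LANDMARKPROBE

Like SarsaLandmark, LandmarkProbe bridges over hidden states until it reaches a landmark. If none appears within $L$ steps, it bootstraps from a vector $T_h\alpha$, which expresses value through predictions about nearby landmarks. Its optimistic exploration, and the volume argument that bounds it, are adapted from Jiang et al. [8].

The inputs are lengths $\ell,L$ and a rank bound $k\ge2$. Set

$$B=2n^2,\quad \theta=\frac{\epsilon}{100n^2},\quad m=\lceil n\log_2(B/\theta)\rceil+1,\quad W=n(|A||O|)^{\max(\ell,L)},$$

$$\beta=\frac{\theta}{3Bm},\qquad \nu=\frac{\theta}{21m^2W^2B},\qquad \rho=\frac{\theta}{12Bm^2n}.$$

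From now on, $w$ ranges over $L$-legs.

**Checkpoints:** For each layer, the algorithm keeps a list $D_h$ of beliefs that it can reproduce by running earlier controllers. It never knows these beliefs as vectors. For each $b\in D_h$ it stores a *table* of estimates, to within $\nu$, of the entries of

$$bT_h,\qquad bM_w\mathbf1,\qquad bM_wT_{h+|w|}.$$

Each entry is the probability of a signal sequence under a fixed action sequence, so it can be estimated by sampling. Initially $D_0$ contains the point mass on $s_0$, and the other lists are empty.

**Controllers:** A controller has a finite set $Z_w$ of successor nodes for each layer and each leg $w$ from that layer. A *plan* is a family $\psi_{w,z}\ge0$, $z\in Z_w$, such that $\pi(w)=\sum_z\psi_{w,z}$ is a policy. Executing the plan means running one leg under $\pi$ and then moving to node $z$ with probability $\psi_{w,z}/\pi(w)$.

Each node $z$ at layer $h<H$ holds a plan $\psi_z$ and a vector $\alpha_z\in B\mathcal A_h$. Layer $H$ has one terminal node. Define the Bellman residual

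$$\Delta(\alpha,\psi)=T_h\alpha-\sum_{w,z}\psi_{w,z}M_w\big(r(w)\mathbf1+T_{h+|w|}\alpha_z\big),$$

and write $\Delta_z=\Delta(\alpha_z,\psi_z)$. Once the successor nodes are fixed, the table of $b$ gives an estimate of $b\Delta(\alpha,\psi)$ that is linear in $(\alpha,\psi)$.

Each round has three steps.

1. **Plan.** For $h=H-1,\dots,0$, do the following.

   - For each leg $w$ ending before layer $H$, let $\hat Y_w$ have as rows the estimates of $bM_wT_{h+|w|}$, $b\in D_h$. Apply Lemma 1 to $\hat Y_wC_{h+|w|}$. Each returned point comes with a feasible pair $(\alpha,\psi)$. Round the coordinates of $\alpha$ toward zero to multiples of $\theta/W$, and make the pair a node of $Z_w$. If $D_h$ is empty, use any one feasible pair. Legs ending at layer $H$ lead to the terminal node.
   - Let $C_h$ be the set of $\alpha\in B\mathcal A_h$ for which some plan $\psi$ makes the estimate of $|b\Delta(\alpha,\psi)|$ at most $5\theta$ for every $b\in D_h$. A linear program describes this set.

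   Choose a feasible pair at layer $0$ that maximizes the estimate of $T_0\alpha$. Round it as above to obtain the root $z_0$. Let $Z$ be the total number of nodes.

2. **Execute.** Estimate each nonterminal node's visit probability to within $\epsilon/(48BZ)$. Call the node *frequent* if the estimate is at least $\epsilon/(16BZ)$. For each frequent $z$, estimate the table of $b_z$, the conditional distribution of the hidden state on entering $z$.

3. **Check.** If the estimate of $b_z\Delta_z$ exceeds $\epsilon/(5n)$ for some frequent $z$, add one such $b_z$ to the list for its layer and begin another round. Otherwise, return the controller.

## 6. ANALYSIS FOR LEARNING CONTROL

**THEOREM 1.** *For every finite-horizon POMDP with $p$-random landmarks, LandmarkProbe with suitable $\ell,L,k$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using $N^{O(1+\kappa)}$ time and episodes. The probability is over the landmarks and the learning process. The constant in the exponent is absolute.*

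The proof establishes two properties for all $h<H$, and then shows that they suffice.

- **(P1) Short tests.** $|vV|\le B\|v\|_T+\theta\|v\|_1$ for every row vector $v$ and every $V\in\mathcal V_h$.
- **(P2) Low rank.** $\sum_w\pi(w)\sigma_k(M_w)\le\rho$ for every policy $\pi$.

### 6.1 Short tests determine all values

We begin with inequalities that hold for any $\Lambda$. If $h+\ell\ge H$, all tests are closed, and (2) gives $|vV|\le\|v\|_T$. Otherwise, for a blind policy $\pi$, define

$$\mathrm{closed}_\pi(v)=\sum_{u\text{ closed}}\pi(u)\|vM_u\|_1,\qquad \mathrm{open}_\pi(v)=\sum_{u\text{ open}}\pi(u)\|vM_u\|_1,$$

$$\mathrm{full}_\pi(v)=\sum_{|\tau|=\ell}\pi(\tau)\|vM^\circ_\tau\|_1.$$

Split every path that meets $\Lambda$ at its first landmark, and apply (1) to the remainder. Since a closed test has at most one nonzero column, we obtain

$$|\mathrm{full}_\pi(v)-\mathrm{open}_\pi(v)|\le\mathrm{closed}_\pi(v)\le\|v\|_T. \tag{3}$$

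Equation (2) bounds $|vV|$ by $\mathrm{closed}_\pi(v)+\mathrm{open}_\pi(v)$ for some $\pi$. Hence

$$|vV|\le2\|v\|_T+\max_\pi\mathrm{full}_\pi(v). \tag{4}$$

**LEMMA 2.** *With probability at least $1-2nq^\ell$, we have $|vV|\le2n^2\|v\|_T$ simultaneously for all $h$, $v$ and $V\in\mathcal V_h$.*

**Proof:** Fix $h$ with $h+\ell<H$, and put $d=|S_h|<n$.

*Step 1: one reference policy.* The quantity $\max_\pi\mathrm{full}_\pi(v)$ is the maximum of $vy$ over the compact set

$$\Big\{y=\sum_\tau\pi(\tau)M^\circ_\tau g_\tau:\ \pi\text{ blind},\ \|g_\tau\|_\infty\le1\Big\}.$$

Take a spanner $(y_i)$ of this set, with associated policies $\pi_i$. Let $\mu$ be their uniform mixture. This policy does not depend on $\Lambda$, and

$$\max_\pi\mathrm{full}_\pi(v)\le\sum_i|vy_i|\le d\,\mathrm{full}_\mu(v). \tag{5}$$

*Step 2: quadratic forms.* Let $1\le j\le\ell$, $|\tau|=j$ and $x\in S_{h+j}$. Define $c_{\tau,x}(s)$ as the probability that $\mu$, started from $s$, produces $\tau$ and ends in $x$ without entering a landmark at steps $1,\dots,j-1$. Put $f_x(v)=\sum_\tau|vc_{\tau,x}|$. Then $\mathrm{closed}_\mu$ is the sum of $f_x$ over the landmarks in these $\ell$ layers. Likewise, $\mathrm{open}_\mu$ is the sum over the non-landmarks in the last of them.

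Take a spanner $(v_i)$ of the unit ball of $f_x$, modulo its kernel. Set $\lambda_{\tau,x}=\sum_i|v_ic_{\tau,x}|$. These are sensitivity bounds in the sense of [12]:

$$\sum_\tau\lambda_{\tau,x}\le d,\qquad |vc_{\tau,x}|\le\lambda_{\tau,x}f_x(v).$$

For $j=1$, put $\omega_{\tau,x}=\lambda_{\tau,x}$. For $j\ge2$ and $\tau=\tau'ao$, put

$$\omega_{\tau,x}=\lambda_{\tau,x}+\sum_{x'\notin\Lambda}\omega_{\tau',x'}\,\mu(a|\tau')P(o,x|x',a).$$

The weights $\omega$ in any layer sum to at most $dn\le n^2$. If $\omega_{\tau,x}=0$, then $c_{\tau,x}=0$, and we omit such terms. Define

$$Q_x=\sum_\tau c_{\tau,x}c_{\tau,x}^\top/\omega_{\tau,x}.$$

Choosing spanners by a fixed rule makes $Q_x$ depend only on landmarks in layers *before* $x$. Since $\omega\ge\lambda$, we have $vQ_xv^\top\le f_x(v)^2$.

Let $X_j$ be the sum of $Q_x$ over $S_{h+j}$, and let $U_j$ be the sum over its non-landmarks. Let $G_j$ be the sum over the landmarks in layers $h+1,\dots,h+j$, with $G_0=0$. Cauchy–Schwarz and the preceding bounds give

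$$\mathrm{open}_\mu(v)^2\le n^2\,vU_\ell v^\top,\qquad vG_\ell v^\top\le\mathrm{closed}_\mu(v)^2. \tag{6}$$

For $j\ge2$, the vectors $c$ obey the recursion for $\omega$ without its $\lambda$ term. Another application of Cauchy–Schwarz gives

$$\frac{(vc_{\tau,x})^2}{\omega_{\tau,x}}\le\sum_{x'\notin\Lambda}\mu(a|\tau')P(o,x|x',a)\frac{(vc_{\tau',x'})^2}{\omega_{\tau',x'}}.$$

Summing over $\tau$ and $x$ shows that $X_j\preceq U_{j-1}$.

*Step 3: a potential.* For positive semidefinite $X,G$, let $\varphi(X,G)=\mathrm{tr}[X(X+G)^+]$, where $+$ denotes the pseudoinverse. This is nondecreasing in $X$, because

$$\varphi(X,G)=\lim_{t\downarrow0}\big(d-\mathrm{tr}[(G+tI)(X+G+tI)^{-1}]\big).$$

Put $\varphi_j=\varphi(U_j,G_j)$. The key identity is

$$U_j+G_j=X_j+G_{j-1}.$$

Thus the matrix being inverted in $\varphi_j$ does not depend on the landmarks in layer $h+j$. Each $Q_x$ in that layer enters $U_j$ with probability $q$. For $j\ge2$ it follows that

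$$E[\varphi_j\mid\text{earlier layers}]=q\,\varphi(X_j,G_{j-1})\le q\,\varphi_{j-1}.$$

Similarly, $E\varphi_1=q\,\mathrm{rank}(X_1)\le qd$. Therefore $E\varphi_\ell\le dq^\ell$.

By Markov's inequality and a union bound, $\varphi_\ell\le1/2$ for every $h$ with probability at least $1-2nq^\ell$. In that event $U_\ell\preceq(U_\ell+G_\ell)/2$, so $U_\ell\preceq G_\ell$. Equation (6) now gives $\mathrm{open}_\mu\le n\,\mathrm{closed}_\mu$. Combining this with (3)–(5),

$$|vV|\le\big(2+d(n+1)\big)\|v\|_T\le2n^2\|v\|_T.\qquad∎$$

Lemma 2 covers even the policies that avoid landmarks indefinitely.

### 6.2 Avoiding landmarks forces low rank

An agent may steer one hypothesis about its state around the landmarks. It has too few choices to steer many disjoint hypotheses around them at once.

**LEMMA 3.** *Let $k=\lceil2\kappa\rceil+2$. With probability at least $1-nq^L$, every layer and every policy satisfy $\sum_w\pi(w)\sigma_k(M_w)\le nq^{L/2}$.*

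**Proof:** Closed legs have $\sigma_k(M_w)=0$. Let $w$ be open, with action-observation sequence $\tau$. Then $M_w$ is a product of $L$ transition matrices whose landmark columns have been set to zero.

Expand each $k\times k$ minor by Cauchy–Binet. As in Lindström's lemma [13], the result is a signed sum over systems of $k$ vertex-disjoint paths avoiding $\Lambda$. The weight of a system is the product of its path weights.

A fixed system avoids $\Lambda$ with probability $q^{kL}$. The total weight of all systems is at most $\mathrm{mass}(\tau)^k$. Moreover, $\sigma_1\cdots\sigma_k$ is the spectral norm of the matrix of $k\times k$ minors, so it is at most the sum of their absolute values. Therefore

$$E\,\sigma_k(M_w)^k\le q^{kL}\mathrm{mass}(\tau)^k.$$

Markov's inequality gives

$$\Pr\big[\sigma_k(M_w)>q^{L/2}\mathrm{mass}(\tau)\big]\le q^{kL/2}\le q^L(|A||O|)^{-L}.$$

Take a union bound over $h$ and $\tau$, and apply (1). ∎

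### 6.3 Correctness and running time

**LEMMA 4.** *If a landmark POMDP satisfies (P1) and (P2), then with probability at least $1-\delta/2$ LandmarkProbe returns an $\epsilon$-optimal policy in time polynomial in $W$, $(n/\epsilon)^k$ and $\ln(1/\delta)$.*

**Proof:** Assume for now that all estimates have their stated accuracy. For every $\alpha\in B\mathcal A_h$ and every plan, $\|\Delta\|_\infty\le3B$. A table estimates $b\Delta$ and $bT_h\alpha$ to within $3W^2B\nu\le\theta$. Rounding preserves membership in $B\mathcal A_h$ and changes $T_h\alpha$ by at most $\theta$ in the sup norm. Thus every node at layer $h$ satisfies

$$|b\Delta_z|\le7\theta\qquad\text{for all }b\in D_h. \tag{7}$$

Consider any of the first $m$ rounds, during which $|D_h|\le m$.

*Optimism.* The right side of (P1) is the support function of the compact convex set $T_h(B\mathcal A_h)+[-\theta,\theta]^{S_h}$. Hence each $V\in\mathcal V_h$ has a representative $\alpha_V\in B\mathcal A_h$ with $\|T_h\alpha_V-V\|_\infty\le\theta$. We show by backward induction that $\alpha_V\in C_h$. In particular, $C_h$ is nonempty.

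Decompose $V$ as in (2), and consider a leg $w$ ending before layer $H$. Let $Y_w$ be the matrix estimated by $\hat Y_w$, and put $\bar P(w)=\sum_{b\in D_h}bM_w\mathbf1$. On $C_{h+|w|}$ we have $\|T_{h+|w|}\alpha\|_\infty\le B$. Replacing $M_w$ by its best approximation of rank less than $k$ shows that Lemma 1 applies with

$$R=B\bar P(w)+\sqrt m\,WB\nu,\qquad \xi=B\sqrt{mn}\,\sigma_k(M_w)+\sqrt m\,WB\nu.$$

By induction, $\alpha_{V_w}\in C_{h+|w|}$. Some node $z(w)\in Z_w$ therefore has an unrounded vector $\alpha'_w$ with

$$\|Y_w(\alpha_{V_w}-\alpha'_w)\|_\infty\le4m\xi+\beta R+2WB\nu\le4Bm^2n\,\sigma_k(M_w)+\beta B\bar P(w)+7m^2WB\nu.$$

Multiply by $\pi(w)$ and sum. By (P2), the total is at most

$$4Bm^2n\rho+\beta Bm+7m^2W^2B\nu=\theta.$$

Legs ending at layer $H$ contribute no error. Take the plan $\psi_{w,z(w)}=\pi(w)$. On any $b\in D_h$, the residual of $\alpha_V$ consists of four errors, each at most $\theta$. They come from representing $V$, representing the $V_w$, covering, and rounding. The estimated residual is thus at most $5\theta$ in absolute value, which completes the induction.

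Apply this to the optimal value at layer $0$. Allowing for representation, two estimation errors and rounding,

$$T_0\alpha_{z_0}\ge V^*-4\theta. \tag{8}$$

*The returned policy.* Let $J$ be the controller's value. Telescoping along the nodes visited in an episode gives

$$T_0\alpha_{z_0}-J=\sum_z\Pr(z\text{ is visited})\,b_z\Delta_z.$$

Each infrequent node has visit probability at most $\epsilon/(12BZ)$, so together these nodes contribute at most $\epsilon/4$. If the algorithm stops, every frequent node has $b_z\Delta_z\le\epsilon/(4n)$. An episode visits at most $n$ nodes, so these also contribute at most $\epsilon/4$. By (8), $J\ge V^*-\epsilon$.

*The number of rounds.* Consider the symmetric convex bodies

$$\mathcal K_h=\{y\in[-3B,3B]^{S_h}:\ |by|\le7\theta\text{ for all }b\in D_h\}.$$

Suppose a linear functional reaches $t$ on a symmetric convex body in $\mathbb R^d$. Restricting its absolute value to at most $s$ leaves at most a fraction $ds/t$ of the volume. Indeed, the central section is the largest by Brunn's theorem, and the body contains a double cone over that section.

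When $b_z$ is added, (7) gives $\Delta_z\in\mathcal K_h$, while $b_z\Delta_z\ge\epsilon/(6n)$. The volume of $\mathcal K_h$ is therefore multiplied by at most $42n^2\theta/\epsilon<1/2$. Since $\mathcal K_h$ always contains $[-7\theta,7\theta]^{S_h}$, there are at most $n\log_2(B/\theta)$ additions in total. The algorithm stops within $m$ rounds.

*Cost.* Lemma 1 gives $Z\le W(n/\epsilon)^{O(k)}$. Each linear program has size polynomial in $W$, $Z$ and $m$. Only rounded vectors from later layers enter it, so bit lengths do not grow across layers.

A frequent node is visited with probability at least $\epsilon/(24BZ)$. By Hoeffding's inequality, polynomially many fresh episodes make all estimates in the first $m$ rounds accurate with probability $1-\delta/2$. ∎

**Proof of Theorem 1:** Take $k=\lceil2\kappa\rceil+2$, and take the least $\ell,L$ satisfying

$$2nq^\ell\le\delta/4,\qquad nq^L\le\delta/4,\qquad nq^{L/2}\le\rho.$$

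By Lemmas 2 and 3, (P1) and (P2) hold with probability at least $1-\delta/2$. Since $|A||O|=q^{-\kappa}$, we have $W\le|A||O|\,(n/(\epsilon\delta))^{O(1+\kappa)}$. Lemma 4 completes the proof. ∎

## 7. STATIONARY POMDPS AND LOWER BOUNDS

### 7.1 Stationary POMDPs

James and Singh [6] work with stationary POMDPs, in which states can be revisited. Unrolling one for $H$ steps and merging its last layer gives a finite-horizon POMDP. We let $n$ and $N$ refer to this unrolling. With discount $\gamma$ and payoffs in $[0,1-\gamma]$, taking $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$ changes values by at most $\epsilon$.

Lemmas 2 and 3 use independence only within $\max(\ell,L)$ consecutive layers, which gives the following.

**COROLLARY 1.** *Theorem 1 holds for every stationary POMDP in which each state has a beacon following a fixed on/off pattern of period $\max(\ell,L)=O(p^{-1}\ln N)$, provided the entries of these patterns are independently "on" with probability $p$.*

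Now suppose landmarks are permanent. Each state of the stationary state set $S$ is chosen once, with probability $p$. We also allow an absorbing goal state, which is always a landmark.

**Definition 2.** *A path is $g$-wide if it meets $g$ distinct states or the goal. A POMDP is $(c,g_0)$-restless if, for every $g\le g_0$, every start state and every blind policy, the expected time until the path is $g$-wide is at most $(2g)^c$.*

For example, a POMDP with no directed cycle shorter than $g_0$, apart from the goal's loop, is $(1,g_0)$-restless. It remains so if every action fails to move the agent with probability $1/5$.

**THEOREM 2.** *For every $p\in(0,1)$ and integer $c\ge1$ there is a constant $C$ with the following property. In every $(c,\ln^CN)$-restless POMDP with permanent $p$-random landmarks, LandmarkProbe returns an $\epsilon$-optimal policy with probability at least $1-\delta$ in time $\exp(\ln^CN)$.*

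**Proof:** Put $p'=1-\sqrt q$ and $\eta=\delta\rho/(6n^2)$. Define $\mathrm{len}(g)=2(2g)^c\lceil\log_2(1/\eta)\rceil$. Apply Markov's inequality to successive blocks of $2(2g)^c$ steps. Under any blind policy, a path of $\mathrm{len}(g)$ steps is then $g$-wide except with probability $\eta$. Choose, in order,

$$g=\lceil2\ln(1/\eta)/p'\rceil,\quad L=\mathrm{len}(g),\quad t=\lceil L\ln(|A||O|)\rceil+1,\quad k=tL^2,$$

$$g'=\Big\lceil\frac{L\ln(|A||O|)+(k+1)\ln(3/\eta)}{p'}\Big\rceil,\quad \ell'=\mathrm{len}(g'),\quad \ell=L+\ell'.$$

All are polylogarithmic in $N$. By Lemma 4, it suffices to establish (P1) and (P2) except with probability $3\eta\le\delta/2$.

*Low rank.* Let $\Lambda'$ be a random set of density at least $p'$ that contains the goal. Fix $\tau$ of length $L$ and positive mass. Consider ordered $t$-tuples of $g$-wide paths that avoid $\Lambda'$ and meet pairwise disjoint sets of states. Their expected total weight is at most

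$$e^{-p'gt}\mathrm{mass}(\tau)^t\le\eta^{2t}\mathrm{mass}(\tau)^t.$$

Except with probability $(|A||O|)^L\eta^t\le\eta$, this weight is below $(\eta\,\mathrm{mass}(\tau))^t$ for every such $\tau$.

In that event, each $\tau$ has a set $F$ of at most $(t-1)L$ states such that the wide paths avoiding $\Lambda'\cup F$ weigh less than $\eta\,\mathrm{mass}(\tau)$. Otherwise, extending tuples one path at a time would contradict the bound.

Write the matrix of paths avoiding $\Lambda'$ as $\Gamma_\tau+E_\tau$, where $\Gamma_\tau$ collects those that meet $F$. Group these paths by the time and state of their first meeting with $F$. Each group gives a matrix of rank at most one, so $\mathrm{rank}\,\Gamma_\tau<k$. Counting wide and other paths separately, every blind policy satisfies

$$\sum_\tau\pi(\tau)\,\mathbf1^\top E_\tau\mathbf1\le2n\eta. \tag{9}$$

Taking $\Lambda'=\Lambda$ proves (P2).

*Detecting a fixed vector.* For (P1), we may assume $h+\ell<H$, so $\ell'\le n-3$. Write $\Lambda=\Lambda'\cup\Lambda''$, where the two sets are independent, have density $p'$ and contain the goal. Construct the matrices $\Gamma_\tau$ from $\Lambda'$. Define seminorms

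$$\mathrm{far}(y)=\max_\pi\sum_{|\tau'|=\ell'}\pi(\tau')\|yM^\circ_{\tau'}\|_1,$$

$$\mathrm{seen}(y)=\max_\pi\sum_{1\le|\tau'|\le\ell'}\ \sum_{x\in\Lambda''}\pi(\tau')|(yM^\circ_{\tau'})(x)|,$$

where the policies are blind. By (1), they are at most $\|y\|_1$ and $\ell'\|y\|_1$, respectively.

Fix $y$ with $\|y\|_1=1$, and a policy attaining $\mathrm{far}(y)$. Run it from the distribution $|y|$. At each pair $(\tau',x)$, discard runs at random so that the remaining mass there is $\pi(\tau')|(yM^\circ_{\tau'})(x)|$. The triangle inequality ensures that enough mass arrives.

Mass $\mathrm{far}(y)$ survives to the end, and all but at most $\eta$ of it lies on $g'$-wide paths. This construction does not depend on $\Lambda''$. By Markov's inequality, at least half the wide mass meets $\Lambda''$, except with probability $2e^{-p'g'}$. The mass that meets $\Lambda''$ is at most $\mathrm{seen}(y)$, so

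$$\mathrm{far}(y)\le2\,\mathrm{seen}(y)+\eta.$$

Apply this to an $\eta$-net of the $\ell_1$ unit sphere in the row space of each $\Gamma_\tau$. There are at most $(|A||O|)^L(3/\eta)^k$ net points, so the total failure probability is at most $\eta$. For every $y$ in any of these row spaces, we obtain

$$\mathrm{far}(y)\le2\,\mathrm{seen}(y)+4n\eta\|y\|_1. \tag{10}$$

*Short tests.* Let $\|v\|_1=1$. For $|\tau|=L$, put $y_\tau=vM^\circ_\tau$ and $y'_\tau=v\Gamma_\tau$. Applying (10) to $y'_\tau$ gives

$$\mathrm{full}_\pi(v)\le\sum_\tau\pi(\tau)\,\mathrm{far}(y_\tau)\le\sum_\tau\pi(\tau)\big[2\,\mathrm{seen}(y_\tau)+(2\ell'+1)\|y_\tau-y'_\tau\|_1\big]+4n\eta.$$

Split paths at their first meeting with $\Lambda$, as in (3). Whether a path meets $\Lambda'$, or occupies $\Lambda''$ at a specified time, depends only on its part from that meeting onward. Together with (1) and (9), this gives

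$$\sum_\tau\pi(\tau)\,\mathrm{seen}(y_\tau)\le\ell'\|v\|_T,\qquad \sum_\tau\pi(\tau)\|y_\tau-y'_\tau\|_1\le\|v\|_T+2n\eta.$$

For the first inequality, follow $\pi$ with the maximizing continuation for each $\tau$, and bound each of the $\ell'$ times separately. Equation (4) now yields

$$|vV|\le(4\ell'+3)\|v\|_T+(4\ell'+6)n\eta\le B\|v\|_T+\theta.$$

This is (P1). ∎

### 7.2 Lower bounds

The exponent in Theorem 1 has the right order for binary observations.

**THEOREM 3.** *Fix $p$ and $|A|\ge2$, and let $|O|=2$. Any learner that returns a $1/2$-optimal policy with probability at least $1/2$ on every $n$-state finite-horizon POMDP with $p$-random landmarks needs $n^{\kappa/4-o(1)}$ episodes.*

**Proof:** Use a combination lock, as in [11], with one good and one bad state in each interior layer. Thus $n=2H$. The start state is good. The agent stays good exactly as long as its actions match a uniformly random key. All observations are $0$, except that the last is $1$ if the agent was good in layer $H-1$. That observation pays $1$, so $V^*=1$.

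Put $j=\lfloor\ln(H/\ln^2H)/(2\ln(1/q))\rfloor$. There are $\lfloor(H-1)/j\rfloor$ disjoint blocks of $j$ layers. Each is free of landmarks with probability $q^{2j}\ge(\ln^2H)/H$. Hence some block is free with probability $1-o(1)$.

Reveal the whole key except the $j$ actions leading into that block's layers. An episode then tells the learner at most whether one guess of this subword was correct. After $t$ episodes, the output policy has expected value at most $(t+1)|A|^{-j}+o(1)$. The guarantee requires expected value at least $1/4$, so $t=\Omega(|A|^j)$. Finally, $\ln|A|\ge\frac12\ln(2|A|)$ gives the stated exponent. ∎

Theorem 2 also needs some restriction on lingering.

**THEOREM 4.** *Fix $p\in(0,1)$. Suppose a planner, given any stationary POMDP with permanent $p$-random landmarks, finds and executes an $\epsilon$-optimal policy with probability $3/4$ in time quasi-polynomial in $N$. Then NP has randomized quasi-polynomial-time algorithms.*

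**Proof:** Take a Vertex Cover instance with $t$ edges and budget $K$. Make $J=\lceil\ln(4t)/\ln(1/p)\rceil$ states for each edge. The first transition chooses one of these $tJ$ states uniformly.

Actions are vertices. An action moves the agent to the goal if it covers the hidden edge, and otherwise leaves the state unchanged. The observation indicates whether the agent is at the goal. The horizon is $K+1$, and the payoff is $1$ for ending there.

With probability at least $3/4$, every edge has a non-landmark copy. Suppose this holds and a cover exists, so $V^*=1$. Take $\epsilon=1/(2tJ)$. Feed an $\epsilon$-optimal policy only the signal "no goal, no landmark," and record its last $K$ actions.

The policy's failure probability is at least $1/(tJ)$ times the probability that these actions miss some edge. They therefore form a cover with probability at least $1/2$. Overall, we obtain a checkable cover with probability at least $1/4$. ∎

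## 8. DISCUSSION

We have shown that randomly placed landmarks make optimal control of finite-horizon POMDPs tractable, whatever the dynamics. Short walks to landmarks determine the value of every policy, and long walks that avoid them confine beliefs to nearly low-dimensional spaces. The first fact removes the statistical obstacle, and the second removes the computational one.

These guarantees concern LandmarkProbe and do not establish convergence of SarsaLandmark for control. Our polynomials are large, and the bound becomes quasi-polynomial when the alphabets grow polynomially with $n$. We leave open whether $|O|$ must appear in the exponent, and whether Theorem 2 can be improved to polynomial time.

## 9. REFERENCES

[1] D. Angluin, L. Becerra-Bonache, A. H. Dediu, and L. Reyzin. Learning finite automata using label queries. In *ALT*, 2009.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

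[3] O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[4] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138(1):23–48, 1997.

[5] N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. In *NeurIPS*, 2022.

[6] M. R. James and S. Singh. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *AAMAS*, pages 585–592, 2009.

[7] M. R. James, B. Wolfe, and S. Singh. Combining memory and landmarks with predictive state representations. In *IJCAI*, 2005.

[8] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

[9] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998. (Its rank-decay argument is a qualitative precursor of the potential in Lemma 2.)

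[10] D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.

[11] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *NIPS*, 2016.

[12] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[13] B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5:85–90, 1973.

[14] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. In *NIPS*, 2001.

[15] Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

[16] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[17] B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
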